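# Which games do Hadamard metrics make strongly pseudomonotone at the equilibrium?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; Hadamard manifolds; Strong pseudomonotonicity; Nash–Cournot model; Correlated equilibrium; Error bound; Linear convergence

**Abstract.** We determine which Nash games become strongly pseudomonotone with respect to their solution when each player is given a Hadamard metric and a weight. The games have $C^2$ costs, compact convex strategy sets and an interior Nash equilibrium. Suitable metrics exist if and only if a global error bound holds for correlated strategies and Rosen's condition holds at the equilibrium. Metrics of constant curvature always suffice, and flat ones suffice if the strategy sets have smooth boundaries. When strategies are scalar and each cost is strongly convex in the player's own strategy, suitable metrics exist if and only if every $C^2$-nearby game has exactly one correlated equilibrium. We also give an algorithm that converges $R$-linearly under the error bound without knowing a metric or any constant.

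## 1. Introduction

The purpose of this paper is to find the exact scope, for Nash games, of the change-of-metric approach to linearly convergent equilibrium algorithms. A main reason for working on Hadamard manifolds is that a non-monotone problem may become monotone in another Riemannian metric; examples were given by Da Cruz Neto et al. [1]. Convergence theorems, however, take a suitable metric as given and do not say when one exists.

Let $C$ be a closed convex subset of a Hadamard manifold, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Colao et al. [2] reads
$$\text{find } p\in C \text{ such that } f(p,y)\ge 0\quad(\forall y\in C). \tag{1.1}$$
Khammahawong et al. [3] solved it by extragradient methods when $f$ is strongly pseudomonotone. Tan, Qin and Yao [4] then gave three adaptive algorithms, with a global error bound and $R$-linear rates. Once a solution $p$ is known to exist, their rate proofs use strong pseudomonotonicity only through
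$$f(x,p)\le-\beta d^2(x,p)\quad(\forall x\in C), \tag{1.2}$$
where $\beta>0$. We call (1.2) *strong pseudomonotonicity with respect to $p$*. The test problem in [4] is a Nash–Cournot game in which each firm's interval of outputs carries the metric $dx^2/x^2$. This suggests our question: for which games can the players be given metrics so that (1.2) holds?

Games on manifolds were studied by Kristály [5]. Cai et al. [6] proved linear rates for geodesically strongly monotone games, and Sakos et al. [7] did so for games that are strongly monotone after a change of variables. In these works the geometry is part of the data.

Our answer involves Aumann's correlated equilibria [8]. Their uniqueness was proved by Milgrom and Roberts [9] for supermodular games with one Nash equilibrium, by Liu [10] for linear Cournot models, by Neyman [11] for strictly concave potentials, and by Ui [12] under the weighted monotonicity of Rosen [13]. Einy et al. [14] characterized uniqueness by robustness to incomplete information. For finite games, Viossat [15] showed that uniqueness is an open property, and Sandomirskiy and Wincelberg [16] characterized a unique pure *coarse* correlated equilibrium by a weighted inequality. The duality between correlated equilibria and deviation rules goes back to Hart and Schmeidler [17]. Ahunbay [18] extended it to smooth games, where the dual variables are vector fields. That duality is our starting point. We must in addition obtain an exact smooth dual solution, realize it as the inverse exponential map of a metric, and pass from uniqueness to a quantitative bound.

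For games with $C^2$ costs, compact convex strategy sets and an interior Nash equilibrium $p$, we prove the following.

- Hadamard metrics and weights giving (1.2) exist if and only if an error bound holds for correlated strategies and Rosen's condition holds at the single point $p$. If the strategy sets have smooth boundaries, curved metrics reach no more games than flat ones (Theorem 3.1).
- For scalar strategies and strongly convex own costs, they exist if and only if the correlated equilibrium is unique and remains unique under small $C^2$ perturbations (Theorem 3.2). This is a converse, up to a change of metric, to uniqueness theorems such as [12].
- Under the error bound, $p$ can be computed at a linear rate without knowing a metric (Theorem 4.1).

These results concern one metric per player and property (1.2). The necessary conditions therefore apply also to strong pseudomonotonicity for all pairs of points, but we do not characterize that stronger property.

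Section 2 gives the definitions, and Section 3 proves the two characterizations. Section 4 treats the algorithm. Examples follow in Section 5, and Section 6 concludes.

## 2. Theoretical framework

### 2.1. Hadamard models of a game

Player $i\in\{1,\dots,N\}$ chooses $x_i\in C_i\subset\mathbb R^{m_i}$ to minimize $c_i(x)$, where $x\in C=\prod_iC_i$. We assume the following throughout.

(G1) Each $C_i$ is compact and convex, with nonempty interior.

(G2) Each $c_i$ is $C^2$ on a neighborhood of $C$.

(G3) The game has a Nash equilibrium $p\in\operatorname{int}C$.

Outside Section 5 we translate coordinates so that $p=0$. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean. Put $F_i=\nabla_{x_i}c_i$, $F=(F_i)_i$ and $A=DF(0)$, and let $L>0$ be a Lipschitz constant of $F$ on $C$. Then $F(0)=0$ and $|F(x)|\le L|x|$. A map is *separable* if it has the form $\xi(x)=(\xi_1(x_1),\dots,\xi_N(x_N))$.

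A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. In it, $\exp_x^{-1}y$ is the initial velocity of the unique geodesic that goes from $x$ to $y$ in unit time.

**Definition 2.1.** A *Hadamard model* assigns to each player a weight $r_i>0$ and a smooth embedding of a neighborhood of $C_i$ into an $m_i$-dimensional Hadamard manifold, such that the image of $C_i$ is geodesically convex. We identify $C_i$ with its image, write tangent vectors in the original coordinates, and denote the product distance by $d$. The bifunction of the model is
$$f(x,y)=\sum_i r_i\langle F_i(x),\exp_{x_i}^{-1}y_i\rangle. \tag{2.1}$$
The model is *admissible* if (1.2) holds for some $\beta>0$. The game is *transformable* if it has an admissible model.

**Remark 2.1.** Nothing is lost by choosing (2.1). Suppose that $\hat f(x,\cdot)$ is geodesically convex, vanishes at $x$, and has the same derivative there as $f(x,\cdot)$. Then $f\le\hat f$, so (1.2) for $\hat f$ implies (1.2) for $f$. This covers the weighted Nikaido–Isoda bifunction $\sum_ir_i[c_i(y_i,x_{-i})-c_i(x)]$ whenever it is geodesically convex in $y$.

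In the Euclidean coordinates of a flat model, $f(u,v)=\langle\hat F(u),v-u\rangle$ with $\hat F$ Lipschitz. This bifunction satisfies the Lipschitz-type, convexity and continuity conditions (A2)–(A4) of [4]. Thus a flat admissible model supplies the properties of $f$ used in the proofs of [4, Theorems 4.3–4.5].

**Definition 2.2.** *Rosen's condition holds at $p$* if there is $R=\operatorname{diag}(r_1I_{m_1},\dots,r_NI_{m_N})$, with all $r_i>0$, such that $\langle Ru,Au\rangle>0$ for all $u\ne0$.

### 2.2. Correlated strategies

A *deviation rule* is a separable Borel map $\sigma:C\to C$. A probability measure $\mu$ on $C$ is a *correlated equilibrium* if $\int c_i(\sigma_i(x_i),x_{-i})\,d\mu\ge\int c_i\,d\mu$ for all $i$ and $\sigma$. Differentiating along the rules $x+s(\sigma(x)-x)$ gives
$$\int\langle F(x),x-\sigma(x)\rangle\,d\mu\le0\quad(\forall\sigma). \tag{2.2}$$
If each $c_i$ is convex in $x_i$, then (2.2) is also sufficient. It holds in particular when $\mathbb E_\mu[F_i\mid x_i]=0$ for all $i$.

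**Definition 2.3.** For a finite positive measure $\mu$ on $C$, set
$$\Gamma(\mu)=\sup_\sigma\int\Big(\langle F(x),x-\sigma(x)\rangle-\tfrac12|x-\sigma(x)|^2\Big)d\mu.$$
The *correlated error bound* holds if there is $K>0$ such that, for every probability measure $\mu$ on $C$,
$$\int|x-p|^2\,d\mu\le K\,\Gamma(\mu). \tag{2.3}$$

We have $\Gamma(\mu)\ge0$, with equality exactly when (2.2) holds. On point masses, $\Gamma$ is Fukushima's regularized gap function [19], and (2.3) is an ordinary global error bound.

### 2.3. Certificates and cut-off functions

**Definition 2.4.** A *certificate* is a separable $C^\infty$ map $\xi$, defined near $C$, such that $\xi(0)=0$ and, for some $b>0$,
$$x-\xi(x)\in\operatorname{int}C,\qquad\langle F(x),\xi(x)\rangle\ge b|x|^2\qquad(\forall x\in C). \tag{2.4}$$

Let $N_C(x)$ be the outer normal cone. By compactness, a certificate has constants $\Lambda,\delta>0$ with
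$$|\xi(x)|\le\Lambda|x|,\qquad\langle n,\xi(x)\rangle\ge\delta|n|\qquad(x\in C,\ n\in N_C(x)). \tag{2.5}$$

**Remark 2.2.** Let $\xi$ be continuous, with $\langle n,\xi(x)\rangle>0$ for all $x\in C$ and all nonzero $n\in N_C(x)$. Then $x-t\xi(x)\in\operatorname{int}C$ for all $x\in C$ and all small $t>0$. Indeed, some $t$ works at each point. By continuity and convexity, it and all smaller values work nearby, and $C$ is compact.

For any $\varepsilon,\rho>0$ there is a smooth $\vartheta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\rho,\infty)$, and satisfies $|s\vartheta'(s)|\le\varepsilon$. We call it an *$(\varepsilon,\rho)$-cut-off*. It satisfies
$$\big|\vartheta(|x_i|)-\vartheta(|x|)\big|\,|x_i|\le\varepsilon|x_i|\log\frac{|x|}{|x_i|}\le\varepsilon|x|. \tag{2.6}$$
Constants in $O(\varepsilon)$ terms are independent of $x$ and $\varepsilon$.

## 3. Main results

### 3.1. General strategy sets

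The costs need not be convex in this subsection. We begin with necessity.

**Lemma 3.1.** *A transformable game satisfies Rosen's condition at $p$ and has a certificate. A game with a certificate satisfies the correlated error bound.*

**Proof.** In an admissible model put $\eta_i(x_i)=-r_i\exp_{x_i}^{-1}0$. This map is smooth, and $\eta_i(x_i)=r_ix_i+O(|x_i|^2)$. Since $d(x,0)$ and $|x|$ are comparable on $C$, (1.2) gives $\langle F(x),\eta(x)\rangle\ge b|x|^2$ with $b>0$. Taking $x=su$ and letting $s\to0$ gives Rosen's condition.

The geodesic from $x$ to $0$ stays in $C$, so $\langle n,\eta(x)\rangle\ge0$ for $n\in N_C(x)$. Also $\langle n,x\rangle>0$ if $n\neq0$, by (G3). By Remark 2.2, a small positive multiple of $\eta(x)+bx/(2L)$ is a certificate.

Given any certificate $\xi$ and $t\in(0,1]$, the rule $x-t\xi(x)$ shows that
$$\Gamma(\mu)\ge(tb-t^2\Lambda^2/2)\int|x|^2d\mu.$$
Taking $t$ small proves (2.3). □

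The next lemma uses a block version of the alternative of Barker, Berman and Plemmons [20].

**Lemma 3.2.** *At least one of the following holds.*

*(a) There is a matrix $P=\operatorname{diag}(P_1,\dots,P_N)$, with $P_i\in\mathbb R^{m_i\times m_i}$, such that $\langle Pu,Au\rangle>0$ for all $u\ne0$.*

*(b) There is a bounded, nonconstant random vector $Z$ with $\mathbb E[(AZ)_i\mid Z_i]=0$ for all $i$.*

*The correlated error bound implies (a). If all $m_i=1$, then (a) is equivalent to Rosen's condition at $p$.*

**Proof.** Suppose that (a) fails. The matrices $P^\top A+A^\top P$, with $P$ block diagonal, form a subspace that misses the positive definite cone. Separation gives a nonzero $X\succeq0$ with $\operatorname{tr}(P^\top AX)=0$ for all such $P$. Hence the diagonal blocks of $AX$ vanish.

Let $S=X^{1/2}$ and $Z=SU$, where $U$ is uniform on the unit sphere. The $i$-th block rows satisfy $(AS)_iS_i^\top=0$. Consider the orthogonal map equal to $I$ on the row space of $S_i$ and to $-I$ on its orthogonal complement. It preserves the law of $U$, fixes $Z_i$, and reverses $(AZ)_i$. This proves (b).

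For small $t$, the law $\mu_t$ of $tZ$ then satisfies
$$\Gamma(\mu_t)\le\tfrac12\sum_i\mathbb E\big|\mathbb E[F_i(tZ)\mid Z_i]\big|^2=o(t^2),$$
so (2.3) fails.

Finally, let all $m_i=1$. Then (a) gives $P_iA_{ii}>0$, while (G3) gives $A_{ii}\ge0$. Hence $P_i>0$. □

**Lemma 3.3.** *Suppose that (2.3) holds for all finitely supported probability measures, and let $P$ be as in Lemma 3.2(a). Then there is a certificate that equals a positive multiple of $Px$ near $0$.*

**Proof.** *Step 1: an exact dual solution.* Put
$$H(x,\sigma)=\langle F(x),x-\sigma(x)\rangle-\tfrac12|x-\sigma(x)|^2-|x|^2/K.$$
For $x$ in a finite set $E\subset C$, this is a continuous concave function of finitely many values of the $\sigma_i$. By (2.3) and the minimax theorem, some $\sigma$ satisfies $H(x,\sigma)\ge0$ for all $x\in E$.

The space of all separable maps $C\to C$ is compact under pointwise convergence. Hence some separable $\sigma$, possibly nonmeasurable, satisfies this inequality on all of $C$. For $\zeta(x)=x-\sigma(x)$ we obtain
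$$\langle F(x),\zeta(x)\rangle\ge|x|^2/K,\qquad|\zeta(x)|\le2L|x|. \tag{3.1}$$
In particular $\sigma(0)=0$.

*Step 2: smoothing away from zero.* Let $0<\varepsilon<1/2$. The balls $B(a,\varepsilon|a|)$, $a\in C_i\setminus\{0\}$, cover $C_i\setminus\{0\}$. Choose a locally finite smooth partition of unity $(\varphi_{i,a})_a$ on their union, subordinate to them. Define
$$\bar\zeta_i(x_i)=x_i-(1-\varepsilon)\sum_a\varphi_{i,a}(x_i)\sigma_i(a),\qquad\bar\zeta_i(0)=0.$$
Then $x_i-\bar\zeta_i(x_i)\in\operatorname{int}C_i$.

Fix $x\in C$. Let $Y$ have independent blocks, with $Y_i=a$ with probability $\varphi_{i,a}(x_i)$, and with $Y_i=0$ if $x_i=0$. Then $Y$ takes finitely many values in $C$, and $|Y-x|\le2\varepsilon|x|$. Hence $\bar\zeta(x)=\mathbb E\zeta(Y)+O(\varepsilon)|x|$, and
$$\langle F(x),\bar\zeta(x)\rangle\ge\mathbb E\langle F(Y),\zeta(Y)\rangle-O(\varepsilon)|x|^2\ge|x|^2/(2K)$$
for small $\varepsilon$, which we now fix. Taking $x_{-i}=0$ also shows that $|\bar\zeta_i(x_i)|/|x_i|$ is bounded.

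*Step 3: gluing.* Choose $\rho,b_0>0$ so that the ball $\{|x|\le\rho\}$ lies in $\operatorname{int}C$ and $\langle F(x),Px\rangle\ge b_0|x|^2$ on it. With an $(\varepsilon',\rho)$-cut-off $\vartheta$, put
$$\xi_i(x_i)=\vartheta(|x_i|)\bar\zeta_i(x_i)+\big(1-\vartheta(|x_i|)\big)P_ix_i.$$
This map is smooth near $C_i$. By (2.6),
$$\xi(x)=\vartheta(|x|)\bar\zeta(x)+\big(1-\vartheta(|x|)\big)Px+O(\varepsilon')|x|.$$
Therefore
$$\langle F(x),\xi(x)\rangle\ge\big(\min\{b_0,1/(2K)\}-O(\varepsilon')\big)|x|^2.$$
Take $\varepsilon'$ small. Since $\xi_i=\bar\zeta_i$ on $\partial C_i$, Remark 2.2 shows that a small positive multiple of $\xi$ is a certificate. □

We now turn a certificate into metrics.

**Lemma 3.4.** *Suppose that a certificate satisfies $\xi_i(x_i)=r_ix_i$ near $0$, with all $r_i>0$. Then there is an admissible model in which each factor has constant curvature. If every $\partial C_i$ is $C^\infty$, there is a flat admissible model in which every $C_i$ is a unit ball.*

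**Proof.** *Step 1: straightening the field.* Fix $i$ and write $m=m_i$. Let $v$ be a smooth, compactly supported field on $\mathbb R^m$ that equals $\xi_i/r_i$ near $C_i$. Let $\phi_t$ be the flow of $-v$. Since $-v$ points into $C_i$, this set is forward invariant.

Taking $x_{-i}=0$ in (2.4) shows that $c_i(\cdot,0)$ decreases along trajectories in $C_i$ at a rate of at least $b|\phi_t|^2/r_i$. Each such trajectory therefore enters a fixed open ball about $0$ on which $v(u)=u$.

On the open set of all points whose trajectories enter that ball, define
$$\psi(u)=e^t\phi_t(u)\qquad(t\text{ sufficiently large}).$$
The value does not depend on $t$. Thus $\psi$ is an injective local diffeomorphism, equal to the identity near $0$. It satisfies $\psi\circ\phi_s=e^{-s}\psi$, and hence $D\psi\,v=\psi$.

Give the target $\mathbb R^m$ any Hadamard metric for which its coordinates are normal coordinates at $0$. Then $\exp_{x_i}^{-1}0=-v(x_i)$. Doing this for all players gives
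$$f(x,0)=-\langle F(x),\xi(x)\rangle\le-b|x|^2, \tag{3.2}$$
which implies (1.2). It remains to make $\psi(C_i)$ convex. This is automatic if $m=1$.

*Step 2: constant curvature.* For $m\ge2$, use polar coordinates $(\rho,\theta)$ and the hyperbolic metric
$$d\rho^2+s(\rho)^2d\theta^2,\qquad s(\rho)=\sinh(k\rho)/k.$$
Let $n$ be a unit outer normal at $x_i\in\partial C_i$, and put $h=\langle n,\psi^{-1}(\cdot)\rangle$. At $\psi(x_i)$ we have $\rho h_\rho=\langle n,v(x_i)\rangle\ge\delta/r_i$ by (2.5).

The geodesic equations are $\ddot\rho=ss'|\dot\theta|^2$ and $\nabla_t\dot\theta=-2(s'/s)\dot\rho\,\dot\theta$. Suppose that a nonconstant geodesic $\gamma$ passes through $\psi(x_i)$ with $(h\circ\gamma)'=0$. At that point $d_\theta h(\dot\theta)=-h_\rho\dot\rho$, and so
$$(h\circ\gamma)''\ge h_\rho\Big(ss'|\dot\theta|^2+2\frac{s'}{s}\dot\rho^2\Big)-M\big(|\dot\theta|^2+\dot\rho^2\big).$$
Here $M$ bounds the Hessian of $h$ in the metric $d\rho^2+d\theta^2$, uniformly in $x_i$ and $n$, and does not depend on $k$.

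On $\psi(\partial C_i)$, both $ss'$ and $s'/s$ tend uniformly to infinity with $k$. Thus $(h\circ\gamma)''>0$ for large $k$. But $h$ attains its maximum over $\psi(C_i)$ at $\psi(x_i)$. Hence no nonconstant geodesic segment in $\psi(C_i)$ touches the boundary at an interior parameter.

Consider the pairs of interior points of $\psi(C_i)$ whose connecting geodesic stays in the interior. They form a nonempty open set, which is relatively closed by what we just proved. By connectedness, every pair of interior points belongs to it. Taking limits shows that $\psi(C_i)$ is convex.

*Step 3: flat metrics.* Suppose that $\partial C_i$ is smooth. The set $\psi(C_i)$ is star-shaped, and rays cross its boundary transversally outward. Hence it has a smooth positive radial function $\varrho$ on the unit sphere. With an $(\varepsilon,\min\varrho)$-cut-off $\vartheta$, define $\Theta(0)=0$ and
$$\Theta(u)=\varrho(u/|u|)^{-\vartheta(|u|)}\,u.$$
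Then $D\Theta(u)u=w(u)\Theta(u)$, where
$$w(u)=1-|u|\vartheta'(|u|)\log\varrho(u/|u|)=1+O(\varepsilon).$$
For small $\varepsilon$, the map $\Theta$ is therefore a ray-preserving diffeomorphism. It sends $\psi(C_i)$ onto the unit ball.

Use the embedding $\Theta\circ\psi$ and the Euclidean metric. Now $\exp_{x_i}^{-1}0=-v(x_i)/w(\psi(x_i))$. This changes (3.2) by $O(\varepsilon)|x|^2$, so the model is admissible for small $\varepsilon$. □

**Theorem 3.1.** *Assume (G1)–(G3). The game is transformable if and only if it satisfies the correlated error bound and Rosen's condition at $p$. In that case each player's metric can be chosen of constant curvature. If every $\partial C_i$ is $C^\infty$, all the metrics can be chosen flat.*

**Proof.** Necessity is Lemma 3.1. For sufficiency, apply Lemma 3.3 with $P=R$, and then Lemma 3.4. □

**Remark 3.1.** Rosen's condition cannot be dropped for vector strategies. Let two players choose $u,v\in[-1,1]^2$, with costs $\frac12|u|^2+3u_1v_1$ and $\frac12|v|^2+3u_2v_2$. Then $\frac14(u_1,3u_2,3v_1,v_2)$ is a certificate, so the error bound holds. Rosen's condition would require both $4r_2>9r_1$ and $4r_1>9r_2$.

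### 3.2. Scalar strategies

We now add the following condition.

(G4) Each $C_i$ is an interval, and $\partial F_i/\partial x_i\ge\alpha>0$ on $C$.

**Definition 3.1.** The correlated equilibrium is *robustly unique* if every game on $C$ whose costs are sufficiently close to $(c_i)$ in $C^2(C)$ has exactly one correlated equilibrium.

Nearby games have convex own costs, and hence a pure Nash equilibrium. To refute robust uniqueness, it thus suffices to find arbitrarily close games with a correlated equilibrium that is not a point mass.

Failure of the error bound gives only approximate equilibria, whose mass may concentrate at $p$. The next two lemmas convert them into exact equilibria of nearby games. For a finitely supported positive measure $\nu$ on $C$ and for $a\ne0$, put
$$W^\varepsilon_{i,a}(\nu)=\operatorname{sgn}(a)\int_{\{x_i=a\}}(F_i(x)-\varepsilon a)\,d\nu,\qquad V(\nu)=\sum_i\sum_{a\ne0}W^0_{i,a}(\nu)^+,$$
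where $t^+=\max\{t,0\}$. Thus $V$ measures the total incentive to move toward $0$.

**Lemma 3.5.** *Assume (G1)–(G4). Suppose that for every $\varepsilon\in(0,\alpha/2)$ there is a finitely supported positive measure $\nu$, with $\nu(C\setminus\{0\})>0$, such that all $W^\varepsilon_{i,a}(\nu)\le0$. Then robust uniqueness fails.*

**Proof.** The costs $c_i-\varepsilon x_i^2+v_ix_i$ have the field $F^v(x)=F(x)-2\varepsilon x+v$. Consider the finitely many pairs $(i,a)$ with $a\ne0$ and $\nu\{x_i=a\}>0$. Let $e_i$ be the $i$-th unit vector. For all $v$ in a small closed ball about $0$, of radius at most $\varepsilon$, these pairs satisfy
$$\operatorname{sgn}(a)\int_{\{x_i=a\}}F_i^v\,d\nu<0,\qquad\operatorname{sgn}(a)F_i^v(ae_i)\ge(\alpha-2\varepsilon)|a|-|v|>0.$$
So there are positive masses $q_{i,a}(v)$, continuous in $v$, such that $\nu_v=\nu+\sum q_{i,a}(v)\delta_{ae_i}$ satisfies
$$\int_{\{x_i=a\}}F_i^v\,d\nu_v=0\qquad(\forall i,\ \forall a\ne0).$$

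Put $g_i(v)=\int_{\{x_i=0\}}F_i^v\,d\nu_v$. For large $M$, the continuous map $v\mapsto-g(v)/M$ sends the ball into itself, so it has a fixed point $v$. Since $F^v(0)=v$, the integral of $F_i^v$ against $\nu_v+M\delta_0$ vanishes on every set $\{x_i=a\}$, including $a=0$. After normalization, this measure is a correlated equilibrium with at least two atoms. The perturbation has $C^2$ norm $O(\varepsilon)$. □

**Lemma 3.6.** *Assume (G1)–(G4) and Rosen's condition at $p$. If no constant $K$ satisfies (2.3) for all finitely supported probability measures, then the hypothesis of Lemma 3.5 holds.*

**Proof.** Since $\Gamma$ is positively homogeneous, there are finitely supported positive measures $\mu_n$ with
$$\int|x|^2d\mu_n=1,\qquad\Gamma(\mu_n)\le n^{-2}.$$
Their total masses may be unbounded. Call a rule $\sigma$ *shrinking* if $\sigma_i(a)$ always lies between $0$ and $a$. Testing $\Gamma$ with $x+(\sigma(x)-x)/n$ gives
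$$\int\langle F(x),x-\sigma(x)\rangle\,d\mu_n\le2/n\qquad\text{for every shrinking }\sigma. \tag{3.3}$$
Scale Rosen's weights so that $r_i\le1$. Choose a ball $B=\{|x|\le\rho\}\subset C$ and a number $b\in(0,\min_ir_i]$ such that
$$\langle R(x-y),F(x)-F(y)\rangle\ge b|x-y|^2\qquad(x,y\in B). \tag{3.4}$$

*Step 1: a limit measure.* Along a subsequence, the probability measures $|x|^2\mu_n$ converge weakly to a probability measure $\lambda$. Let $\vartheta$ be an $(\varepsilon',\rho)$-cut-off. Apply (3.3) to the rule
$$\sigma_i(x_i)=x_i-r_i\big(1-\vartheta(|x_i|)\big)x_i.$$
Using (2.6) and (3.4), and letting $n\to\infty$, we obtain
$$b\int\big(1-\vartheta(|x|)\big)\,d\lambda\le\sqrt N L\varepsilon'.$$
Since $\varepsilon'$ is arbitrary, $\lambda\{0\}=0$.

Let $Q=\prod_iQ_i$ be the smallest box containing $0$ and $\operatorname{supp}\lambda$, and let $\pi$ be the projection onto $Q$. The function $|x-\pi(x)|^2/|x|^2$ is bounded, continuous off $0$, and zero $\lambda$-almost everywhere. Writing $\|\cdot\|_n$ for the norm of $L^2(\mu_n)$, we get
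$$\|x-\pi(x)\|_n\to0. \tag{3.5}$$

We claim that for every nonzero endpoint $e$ of $Q_i$ there is a point $y$ with
$$y\in\operatorname{supp}\lambda,\qquad y_i=e,\qquad\operatorname{sgn}(e)F_i(y)\le0. \tag{3.6}$$
Say $e>0$. If the claim fails, compactness gives $a\in(0,e)$ with $F_i>0$ on $\operatorname{supp}\lambda\cap\{x_i\ge a\}$. Apply (3.3) to the rule that replaces $x_i$ by $\min\{x_i,a\}$ and fixes the other coordinates. In the limit,
$$\int(x_i-a)^+F_i(x)|x|^{-2}\,d\lambda\le0.$$
The integrand is continuous, nonnegative on $\operatorname{supp}\lambda$, and positive at some point of that support. This contradiction proves (3.6).

*Step 2: making the total incentive small.* Fix $n$. Only finitely many values $x_i=a$ occur in $\operatorname{supp}\mu_n$. Let $\Sigma_n$ be the finite-dimensional box of rules on these values for which $\sigma_i(a)$ lies between $0$ and $\pi_i(a)$. Such rules are shrinking. Define
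$$G(x,y)=\begin{cases}F(y),&x\in B,\\ F(x)+y-x,&x\notin B.\end{cases}$$
A continuous variational inequality on a compact convex set has a solution. Hence there is $\sigma^n\in\Sigma_n$ such that $G^n(x)=G(x,\sigma^n(x))$ satisfies
$$\int\langle G^n,\sigma-\sigma^n\rangle\,d\mu_n\ge0\qquad(\forall\sigma\in\Sigma_n). \tag{3.7}$$

Shrinking rules map $B$ into $B$. So (3.4) and $b\le\min_i r_i$ give
$$\begin{aligned}b\|x-\sigma^n\|_n^2&\le\int\langle R(x-\sigma^n),F-G^n\rangle\,d\mu_n\\&=\int\langle R(x-\sigma^n),F\rangle\,d\mu_n-\int\langle R(\pi-\sigma^n),G^n\rangle\,d\mu_n-\int\langle R(x-\pi),G^n\rangle\,d\mu_n.\end{aligned}$$
In the last line, the first integral is at most $2/n$ by (3.3). The second is nonnegative by (3.7) with $\sigma=\sigma^n+R(\pi-\sigma^n)$. The third tends to zero by (3.5), because $|G^n(x)|\le(L+1)|x|$. Therefore
$$\|x-\sigma^n\|_n\to0. \tag{3.8}$$

Let $\nu_n$ be the image of $\mu_n$ under $\sigma^n$. It is supported in $Q$, and $\int|x|^2d\nu_n\to1$. If $\sigma_i^n(a)\neq0$, changing this one value to $0$ in (3.7) gives
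$$\operatorname{sgn}(\sigma_i^n(a))\int_{\{x_i=a\}}G_i^n\,d\mu_n\le0.$$
The difference $F(\sigma^n(x))-G^n(x)$ vanishes on $B$ and has norm at most $(L+1)|x-\sigma^n(x)|$ elsewhere. Since $\mu_n(C\setminus B)\le\rho^{-2}$, the Cauchy–Schwarz inequality yields
$$V(\nu_n)\le\sum_i\int|F_i\circ\sigma^n-G_i^n|\,d\mu_n\le\frac{\sqrt N(L+1)}{\rho}\,\|x-\sigma^n\|_n\to0. \tag{3.9}$$
Weak convergence, (3.8) and Chebyshev's inequality also give
$$\liminf_n\nu_n(O)>0\quad\text{for every open }O\text{ meeting }\operatorname{supp}\lambda\setminus\{0\}. \tag{3.10}$$

*Step 3: removing the remaining incentive.* Fix $\varepsilon\in(0,\alpha/2)$. Take a nonzero endpoint $e$ of some $Q_i$, and a point $y$ as in (3.6). For $a$ between $0$ and $e$, (G4) gives
$$\operatorname{sgn}(e)\big(F_i(a,y_{-i})-\varepsilon a\big)\le-\alpha|e-a|-\varepsilon|a|\le-\varepsilon|e|. \tag{3.11}$$
For each $j\ne i$ with $y_j\ne0$, choose an open interval $J_j\ni y_j$ whose closure avoids $0$. Take these intervals so short that the left side of (3.11) stays below $-\varepsilon|e|/2$ when the $y_j$ vary in $J_j\cap C_j$. They do not depend on $n$.

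By (3.10), the masses $\nu_n\{x_j\in J_j\}$ are bounded below for large $n$. Let $\kappa_j$ be the $j$-th marginal of $\nu_n$, restricted to $J_j$ and normalized. If $y_j=0$, let $\kappa_j=\delta_0$. Define the correction
$$\sum_{a:\,ae>0}\frac{2W^0_{i,a}(\nu_n)^+}{\varepsilon|e|}\;\delta_a\otimes\bigotimes_{j\ne i}\kappa_j,$$
with $\delta_a$ in the $i$-th coordinate. Let $\nu$ be $\nu_n$ plus the corrections for all pairs $(i,e)$. There are at most $2N$ of them.

Fix $i$ and $a\ne0$ with $\nu\{x_i=a\}>0$. Then $\nu_n\{x_i=a\}>0$, so $a$ lies between $0$ and a nonzero endpoint of $Q_i$. There are three contributions to $W^\varepsilon_{i,a}(\nu)$.

- The measure $\nu_n$ contributes $W^0_{i,a}(\nu_n)-\varepsilon|a|\,\nu_n\{x_i=a\}$.
- The corrections of player $i$ contribute at most $-W^0_{i,a}(\nu_n)^+$.
- The other corrections contribute nothing unless $a$ lies in one of the finitely many chosen intervals. In that case $|a|\ge a_0>0$, and they contribute at most $M\,V(\nu_n)\,\nu_n\{x_i=a\}$. The constants $a_0$ and $M$ do not depend on $n$ or $a$.

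By (3.9), $M\,V(\nu_n)\le\varepsilon a_0$ for large $n$. For such $n$, all $W^\varepsilon_{i,a}(\nu)\le0$, and $\nu(C\setminus\{0\})>0$. □

**Theorem 3.2.** *Assume (G1)–(G4). The following statements are equivalent.*

*(i) The game is transformable.*

*(ii) The game has a flat admissible model.*

*(iii) The correlated error bound holds.*

*(iv) The correlated equilibrium is robustly unique.*

**Proof.** By Lemma 3.2, (iii) implies Rosen's condition at $p$. Theorem 3.1 therefore shows that (i), (ii) and (iii) are equivalent.

Assume (iii). By Lemma 3.3, after rescaling $R$, there is a certificate with $\xi(x)=Rx$ on a ball $B$ about $0$. Shrink $B$ so that $\langle Ru,DF(x)u\rangle\ge2b_1|u|^2$ on it, with $b_1>0$.

Let $\tilde F$ be the field of a nearby game. Since $A$ is invertible, $\tilde F$ has a zero $q$ that tends to $0$ with the size of the perturbation. By convexity, $q$ is a Nash equilibrium. Put $\tilde\xi=\xi-Rq$. For small perturbations, $x-\tilde\xi(x)$ is a deviation rule, and
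$$\langle\tilde F(x),\tilde\xi(x)\rangle\ge b_1|x-q|^2\ \text{ on }B,\qquad\langle\tilde F(x),\tilde\xi(x)\rangle>0\ \text{ on }C\setminus B.$$
By (2.2), the only correlated equilibrium is $\delta_q$. This proves (iv).

Assume (iv). Suppose that Rosen's condition fails at $p$, and take $Z$ from Lemma 3.2(b). Let $T_i$ be the second-order Taylor polynomial of $c_i$ at $0$. Let $\chi$ be a smooth, compactly supported function equal to $1$ near $0$. The costs
$$c_i+\chi(x/s)(T_i-c_i)$$
tend to $c_i$ in $C^2$ as $s\to0$, and their field is $Ax$ near $0$. For small $s$, and then small $t$, the law of $tZ$ is a correlated equilibrium of this game. It is not a point mass, which contradicts (iv).

Thus Rosen's condition holds at $p$. By Lemmas 3.5 and 3.6, (2.3) holds for finitely supported probability measures. Lemmas 3.3 and 3.4 now give (ii). □

**Corollary 3.1.** *Assume (G1)–(G4), that $p$ is the only Nash equilibrium, and that $\det A\ne0$. The game has a flat admissible model in each of the following cases.*

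*(a) $\partial F_i/\partial x_j<0$ on $C$ for all $i\ne j$.*

*(b) $N=2$ and $\partial F_i/\partial x_j>0$ on $C$ for $i\neq j$, as in a Cournot duopoly with strategic substitutes.*

**Proof.** Reversing one interval reduces (b) to (a). In case (a), nearby games are supermodular. Their Nash equilibria lie near $p$ by compactness, so they are zeros of the perturbed field. That field is injective on a fixed ball about $p$, so the Nash equilibrium is unique.

In a supermodular game, every correlated equilibrium is supported between the smallest and the largest pure Nash equilibrium [9]. Hence Theorem 3.2(iv) holds. □

## 4. Error bound and linear convergence without the metric

The metrics of Section 3 are constructed from $p$, so they cannot serve as the input of an algorithm. The following method learns a substitute for the certificate instead. It combines Novikoff's perceptron argument [21] with the device of querying a zero of the current field, as in defensive forecasting [22] and in [18]. Recentering the kernel at each restart gives the linear rate. We write $\Pi_C$ for the Euclidean projection.

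**Algorithm 4.1**

**Initialization:** Choose $s_0\in C$ and set $n=0$.

*Step 1.* Put $a=s_n$ and $\tau=|F(a)|$. Stop if $\tau=0$. Otherwise set $h=0$ and
$$k_i(u,v)=\tau^2+e^{\langle u-a_i,\,v-a_i\rangle}-1.$$

*Step 2.* Find $z$ with $|h(\Pi_Cz)+z-\Pi_Cz|\le\tau$, and put $x=\Pi_Cz$. If $|F(x)|\le\tau/2$, set $s_{n+1}=x$, increase $n$ by one, and go to Step 1.

*Step 3.* Put $g=z-x$ if $|z-x|>\tau$, and $g=F(x)$ otherwise. Update
$$h_i\leftarrow h_i+\frac{k_i(\cdot,x_i)\,g_i}{\omega},\qquad\omega^2=\sum_ik_i(x_i,x_i)|g_i|^2,$$
and go to Step 2.

**Remark 4.1.** The map $z\mapsto\Pi_Cz-h(\Pi_Cz)$ is continuous and bounded, so it has a fixed point. Hence the point $z$ in Step 2 exists. Finding it requires no evaluation of $F$ and splits into one problem per player. Bisection solves that problem for scalar strategies. For vector strategies it is an approximate fixed point problem in dimension $m_i$, whose cost we do not estimate.

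**Theorem 4.1.** *Assume (G1)–(G3) and the correlated error bound; the latter holds for every transformable game. There are constants $\kappa,T$, depending only on the game, such that*
$$|F(x)|/L\le|x-p|\le\kappa|F(x)|\qquad(\forall x\in C) \tag{4.1}$$
*and Algorithm 4.1, unless it stops at $p$, passes from $s_n$ to $s_{n+1}$ with at most $T$ evaluations of $F$. Moreover $|s_n-p|\le\kappa2^{-n}|F(s_0)|$. Thus convergence is $R$-linear in the number of evaluations.*

**Proof.** Lemmas 3.2 and 3.3 give a certificate. Approximating each block in $C^1(C_i)$ by a polynomial map that vanishes at $0$ preserves (2.4), with a smaller $b$. So we may take $\xi$ polynomial. From (2.4) and (2.5) we get (4.1) with $\kappa=\Lambda/b$.

Fix $n$. Expand separable maps in multi-indices as $h_i(u)=\sum_\ell h_{i,\ell}(u-a_i)^\ell$, and use the Hilbert norm
$$\|h\|^2=\sum_i\Big(\tau^{-2}|h_{i,0}|^2+\sum_{\ell\ne0}\ell!\,|h_{i,\ell}|^2\Big).$$
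The $k_i$ are its reproducing kernels. Hence the increment $\Phi$ in Step 3 satisfies $\|\Phi\|=1$, and $(\eta,\Phi)=\langle\eta(x),g\rangle/\omega$ for every $\eta$ in this space.

We have $|\xi(a)|\le\Lambda\kappa\tau$. The finitely many other Taylor coefficients of $\xi$ are bounded for $a\in C$. Thus $\|\xi\|\le M_1$, independently of $a$.

If $g=z-x$, Step 2 gives $\langle h(x),g\rangle\le\tau|g|-|g|^2\le0$. Otherwise $|h(x)|\le2\tau$. Since $\omega\ge\tau|g|$, in both cases $(h,\Phi)\le2$. After $j$ updates, therefore, $\|h\|^2\le5j$.

At every update, $\tau<2|F(x)|\le2L|x|$. Hence $|x-a|\le(1+2\kappa L)|x|$. As $C$ is bounded, $\omega\le M_2|g||x|$ with $M_2$ independent of $a$. By (2.4) and (2.5), both choices of $g$ satisfy
$$\langle\xi(x),g\rangle\ge\gamma|g||x|,\qquad\gamma=\min\Big\{\frac bL,\ \frac{\delta}{\max_{y\in C}|y|}\Big\}.$$
So each update increases $(\xi,h)$ by at least $\gamma/M_2$. After $j$ updates,
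$$j\gamma/M_2\le(\xi,h)\le M_1\sqrt{5j}.$$
We may take $T=1+5M_1^2M_2^2/\gamma^2$. Finally, $|F(s_{n+1})|\le|F(s_n)|/2$, and (4.1) gives the rate. □

## 5. Examples

**Example 5.1 (a metric succeeds where weights fail).** Let $C_1=C_2=[\frac12,2]$, $\ell(u)=u\log u$, and
$$c_1=x_1\ell(x_2)+\tfrac1{20}(x_1-1)^2,\qquad c_2=-x_2\ell(x_1)+\tfrac1{20}(x_2-1)^2.$$
Here $p=(1,1)$. The metric $du^2/u^2$ used in [4] has $\exp_u^{-1}1=-\ell(u)$. With unit weights,
$$f(x,p)=-\tfrac1{10}\sum_i(x_i-1)\ell(x_i),$$
so this model is admissible.

The original Euclidean metric is not admissible for any weights. Indeed, $E(x)=\sum_ir_i(x_i-1)F_i(x)$ satisfies
$$3E(2,2)+8E(\tfrac12,2)=r_1\big(\tfrac12-2\log2\big)+r_2\big(\tfrac{11}{10}-2\log2\big)<0.$$

**Example 5.2 (a Cournot game with no admissible model).** Three firms, indexed modulo $3$, produce $q_i\in[0,2]$ at unit cost $4$. Firm $i$ sells at the price $5-q_i/2-2(q_{i+1}-1)^3$. With $x_i=q_i-1$,
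$$F_i(x)=x_i+2x_{i+1}^3.$$
The composition of the three best replies is nonincreasing, so $x=0$ is the only Nash equilibrium. Condition (G4) holds, and $A=I$ satisfies Rosen's condition.

Let $\mu$ be uniform on the six permutations of $(1,-1,0)$. Given $x_i=a$, the mean of $x_{i+1}^3$ is $-a/2$. Thus $\mathbb E_\mu[F_i\mid x_i]=0$, and $\mu$ is a second correlated equilibrium. By Theorem 3.2, no choice of Hadamard metrics and weights for the firms gives (1.2). The obstruction cannot be seen in the Jacobian at the equilibrium.

## 6. Conclusions

For $C^2$ games on compact convex strategy sets with an interior equilibrium, we characterized when player-wise Hadamard metrics and weights give strong pseudomonotonicity with respect to the solution. The criterion is an error bound for correlated strategies together with Rosen's condition at one point. For scalar strategies and strongly convex own costs, it is exactly robust uniqueness of the correlated equilibrium. Linear convergence can be attained without knowing the metrics. We leave open whether robust uniqueness implies the error bound for vector strategies, and how the characterization extends to equilibria on the boundary.
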